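\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the number of inner steps in extended Kaczmarz methods for solving ill-posed inconsistent linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A necessary and sufficient condition on the numbers of inner steps is established for the multi-step randomized extended Kaczmarz method to converge almost surely on all Hilbert--Schmidt operators with given singular values. No fixed number of inner steps satisfies it when the rank is infinite. Moreover, the classical randomized extended Kaczmarz method fails to converge in mean square on every ill-posed periodic deconvolution problem with a square integrable kernel and a nonzero solution. For polynomially decaying singular values, the exact growth exponent that restores convergence is determined. The maximum residual strategy can fail even with doubly exponentially many inner steps. Finally, modified methods are given which converge without any assumption on the singular values.
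\end{abstract}

\section{Introduction}\label{sec1}
Consider the minimum norm least squares solution $x_*=A^\dagger b$ of
\begin{equation}\label{eq:sys}
Ax=b,
\end{equation}
where $A$ is a matrix or, more generally, an integral operator with a square integrable kernel, and $b$ need not lie in the range of $A$. For consistent matrix problems, the randomized version \cite{SV} of the Kaczmarz method converges linearly. For inconsistent ones, it only reaches a neighborhood of $x_*$ \cite{N}.

The extended Kaczmarz method of Popa \cite{P} removes the inconsistent part of $b$ by an auxiliary iteration on the columns of $A$. It was randomized by Zouzias and Freris \cite{ZF}, and their bound was sharpened by Du \cite{D}. Xiao, Yin and Zheng \cite{XYZ} combined $\omega$ random column steps with one maximum residual row step. They observed large gains for $\omega=4$ and $\omega=6$, and left the choice of $\omega$ open. Related greedy and multi-step variants can be found in \cite{PP,BW}.

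However, the known rates for these methods depend on the smallest nonzero singular value of $A$. In imaging and other inverse problems, this value tends to zero as the discretization is refined, and the bounds become void. For the plain row iteration, there are results in Hilbert spaces \cite{BBG,GO}, a regularization theory \cite{JL}, and an optimal residual bound free of the condition number \cite{DD}. To our knowledge, it has not been known whether the randomized extended method converges at all on an ill-posed problem.

In this paper, it is shown that the answer is decided by the number of inner steps. Let $\sigma_i$ be the nonzero singular values of $A$ and let $\lambda_i=\sigma_i^2/\|A\|_F^2$. Suppose that $\omega_k$ column steps precede the $k$th row step, where $\omega_k$ is nondecreasing. Let $K(t)$ be the number of row steps made during the first $t$ column steps, interpolated linearly. Our main result, Theorem \ref{thm:main}, states that the method with random rows converges almost surely on all problems with these singular values if and only if
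\begin{equation}\label{eq:Gamma}
\Gamma:=\sum_i\lambda_iK(1/\lambda_i)<\infty .
\end{equation}
For a fixed $\omega$, one has $\Gamma=\operatorname{rank}(A)/\omega$. Thus the multi-step technique, which was introduced to save time, is needed for convergence itself, and the number of inner steps has to grow.

The failure for fixed $\omega$ also occurs for ordinary blurring kernels and exact data (Theorem \ref{thm:fixed}). For periodic convolutions with $\lambda_i\asymp i^{-p}$ and $\omega_k\asymp k^\gamma$, the exact threshold for $\gamma$ is obtained (Theorem \ref{thm:conv}). The maximum residual strategy is less stable than random selection, since it can fail even under \eqref{eq:Gamma} (Theorem \ref{thm:greedy}).

These results are proved in Section \ref{sec2}. In Section \ref{sec3}, a relaxation due to Griebel and Oswald \cite{GO} is used to obtain random and greedy methods that converge for all kernels. Examples are worked out in Section \ref{sec4}, and Section \ref{sec5} concludes the paper.

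\section{The multi-step extended Kaczmarz method}\label{sec2}
In this section, the method is first formulated for matrices and integral operators together, and then its convergence is characterized.

Let $S$ and $T$ be $\sigma$-finite measure spaces with separable real $L^2$ spaces. For a nonzero kernel $a\in L^2(S\times T)$, let $(Ax)(s)=\int_Ta(s,t)x(t)\,dt$. The rows and columns of $A$ are $A^{(s)}=a(s,\cdot)$ and $A_{(t)}=a(\cdot,t)$, and $\|A\|_F=\|a\|_{L^2}$. Matrices correspond to counting measures. We always assume that $A^\dagger b$ exists, that is,
\[
b=Ax_*+b_\perp,\qquad x_*\in\mathcal N(A)^\perp,\qquad A^*b_\perp=0 .
\]
The method is described in Algorithm \ref{alg1}. With $\omega_k=1$ and rule (R), it is the randomized extended Kaczmarz (REK) method \cite{ZF,D}. With $\omega_k=\omega$ and rule (M), it is the method of \cite{XYZ}. Rule (M) is used only for countable $S$ with the counting measure, and no step is made if the residual vanishes.

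\begin{algorithm}[!htbp]
\caption{The multi-step extended Kaczmarz method}\label{alg1}
\begin{algorithmic}[1]
\Require $A$, $b$, positive integers $\omega_1,\omega_2,\ldots$, $x_0=0$, $z_0=b$ and $N_0=0$
\For{$k=1,2,\ldots$}
\State Set $N_k=N_{k-1}+\omega_k$
\For{$N=N_{k-1}+1,\ldots,N_k$}
\State Draw $t$ with density $\|A_{(t)}\|^2/\|A\|_F^2$ and set $u_N=A_{(t)}/\|A_{(t)}\|$
\State Compute $z_N=(I-u_Nu_N^*)z_{N-1}$\label{line:col}
\EndFor
\State With $r_k=b-z_{N_k}-Ax_{k-1}$, select $s_k$ by one of the rules
\Statex \hspace{3em}(R) draw $s_k$ with density $\|A^{(s)}\|^2/\|A\|_F^2$,\quad (M) $s_k\in\arg\max_s|r_k(s)|$
\State Update $x_k=x_{k-1}+r_k(s_k)A^{(s_k)}/\|A^{(s_k)}\|^2$
\EndFor
\end{algorithmic}
\end{algorithm}

All draws are independent. A common scaling of $A$ and $b$ does not change $x_k$, so we assume $\|A\|_F=1$. Write $A\chi_i=\sigma_i\varphi_i$ for a singular system, with $\sigma_1\ge\sigma_2\ge\cdots>0$. Then $\lambda_i=\sigma_i^2$ and $\sum_i\lambda_i=1$. Put
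\[
H=AA^*,\qquad M=A^*A,\qquad e_k=x_k-x_*,\qquad \zeta_N=z_N-b_\perp .
\]
A random normalized column $u$ and a random normalized row $v$ satisfy $\E uu^*=H$ and $\E vv^*=M$. Hence $u\in\overline{\mathcal R(A)}$ and $v\in\mathcal N(A)^\perp$ almost surely. We have $\zeta_0=Ax_*$, $\zeta_N=(I-u_Nu_N^*)\zeta_{N-1}$ and $r_k=-Ae_{k-1}-\zeta_{N_k}$, so that
\begin{equation}\label{eq:err}
e_k=(I-v_kv_k^*)e_{k-1}-\frac{\zeta_{N_k}(s_k)}{\|A^{(s_k)}\|}\,v_k,\qquad v_k=\frac{A^{(s_k)}}{\|A^{(s_k)}\|}.
\end{equation}
Throughout this section, $\omega_k$ is nondecreasing. The function $K$ in \eqref{eq:Gamma} is the piecewise linear interpolant of $K(N_k)=k$, $k\ge0$, and is therefore concave. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on the running indices.

Three lemmas are needed for the main theorem. The first uses the standard second moment recursion for random projections; see, e.g., \cite{BBG,DD}. It was shown in \cite{BBG} that the roughness of the sampled vectors limits the speed of such iterations. Here this effect is bounded for each eigenvector, with no regularity assumption.

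\begin{lemma}\label{lem:occ}
Let $u$ be a random unit vector with $\E uu^*=H$, and let $Q_N$ be a product of $N$ independent copies of $I-uu^*$. Put $C_N=\E[Q_NHQ_N^*]$, $c_i(N)=\ip{C_N\varphi_i}{\varphi_i}$ and $\psi(N)=\operatorname{tr}C_N$. Then
\begin{equation}\label{eq:occ}
c_i(N)\le2\lambda_i,\qquad \sum_{N\ge0}c_i(N)\le1 .
\end{equation}
Moreover, $\psi(N)=\sum_ic_i(N)$ is nonincreasing, and
\begin{equation}\label{eq:psi}
\psi(N)\le\sum_i\min\Bigl\{2\lambda_i,\frac1{N+1}\Bigr\}\longrightarrow0 .
\end{equation}
The same holds for the rows, with $M$ and $\chi_i$ in place of $H$ and $\varphi_i$.
\end{lemma}

\begin{proof}
The linear map $\mathcal T(X)=\E[(I-uu^*)X(I-uu^*)]$ preserves positive semidefiniteness, and $C_N=\mathcal T^N(H)$. Since $H=I-\mathcal T(I)$, it holds that
\begin{equation}\label{eq:tele}
\sum_{N=0}^{n-1}C_N=I-\mathcal T^n(I)\preceq I ,
\end{equation}
which gives the second inequality in \eqref{eq:occ}. Next,
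\[
c_i(N+1)=(1-2\lambda_i)c_i(N)+\E\bigl[\ip{u}{\varphi_i}^2\ip{C_Nu}{u}\bigr].
\]
Dropping the term $-2\lambda_ic_i(N)$, summing over $N$ and using \eqref{eq:tele}, we get $c_i(N)\le c_i(0)+\E\ip{u}{\varphi_i}^2=2\lambda_i$.

The operators $C_N$ vanish on $\mathcal N(H)$, so $\psi=\sum_ic_i$. Finally, $\psi(N)=\E\|Q_NH^{1/2}\|_F^2$ is nonincreasing. Thus $(N+1)\psi(N)\le\sum_i\sum_{j\le N}c_i(j)$, and \eqref{eq:psi} follows from \eqref{eq:occ}.
\end{proof}

Since $\zeta_0\zeta_0^*\preceq\|x_*\|^2H$, the lemma yields
\begin{equation}\label{eq:zeta}
\E\ip{\zeta_N}{\varphi_i}^2\le2\lambda_i\|x_*\|^2,\qquad \E\|\zeta_N\|^2\le\psi(N)\|x_*\|^2 .
\end{equation}
The next lemma starts from the usual orthogonal splitting of a noisy Kaczmarz step \cite{N,ZF}.

\begin{lemma}\label{lem:row}
Let $e_k$ satisfy \eqref{eq:err} with rule {\rm(R)}, where the $\zeta_{N_k}$ are any square integrable random elements of $\overline{\mathcal R(A)}$ that are independent of the rows. Then
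\begin{equation}\label{eq:energy}
\E\|e_k\|^2+\sum_{l=0}^{k-1}\E\|Ae_l\|^2=\|x_*\|^2+\sum_{l=1}^k\E\|\zeta_{N_l}\|^2 .
\end{equation}
If $\sum_l\E\|\zeta_{N_l}\|^2<\infty$, then $e_k\to0$ in mean square and almost surely.
\end{lemma}

\begin{proof}
The two terms in \eqref{eq:err} are orthogonal. Averaging over $s_k$ gives
\begin{equation}\label{eq:one}
\E_{s_k}\|e_k\|^2=\|e_{k-1}\|^2-\|Ae_{k-1}\|^2+\|\zeta_{N_k}\|^2,
\end{equation}
and \eqref{eq:energy} follows.

Let $R_{j,k}=(I-v_kv_k^*)\cdots(I-v_{j+1}v_{j+1}^*)$ and fix $j$. For $y=A^*h$ we have $yy^*\preceq\|h\|^2M$, so $\E\|R_{j,k}y\|^2\to0$ by Lemma \ref{lem:occ}. Since $R_{j,k}$ is a contraction, this extends to all $y\in\mathcal N(A)^\perp$. By independence and dominated convergence, $\E\|R_{j,k}e_j\|^2\to0$.

The sequence $e_k-R_{j,k}e_j$ vanishes at $k=j$ and satisfies \eqref{eq:err}. By \eqref{eq:one}, its mean square is at most $\sum_{l>j}\E\|\zeta_{N_l}\|^2$. Letting $k\to\infty$ and then $j\to\infty$ gives $\E\|e_k\|^2\to0$.

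Finally, $\|e_k\|^2+\sum_{l>k}\|\zeta_{N_l}\|^2$ is a nonnegative supermartingale for the filtration generated by all the $\zeta_{N_l}$ and the first $k$ rows. Its expectation tends to zero, so it tends to zero almost surely.
\end{proof}

For the converse, we use a model problem with any prescribed infinite sequence of singular values. Let $S=\{1,2,\ldots\}$, let $T=\{-1,1\}^S$ carry the uniform product measure, and set
\begin{equation}\label{eq:model}
a(i,t)=\sigma_it_i,\qquad x_*(t)=t_1,\qquad b=Ax_* .
\end{equation}
Equivalently, a function on $[0,1]$ is to be recovered from its damped Rademacher coefficients. Here $\chi_i(t)=t_i$, $\varphi_i$ is the $i$th unit vector, and $\|x_*\|=1$. A random column is $\sum_i\sigma_i\varepsilon_i\varphi_i$ with independent uniform signs $\varepsilon_i$. The rows $\sigma_i\chi_i$ are orthogonal. Hence a row step with $s_k=i$ changes only the $i$th coefficient of the error, and makes it
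\begin{equation}\label{eq:write}
\ip{e_k}{\chi_i}=-\zeta_{N_k}(i)/\sigma_i .
\end{equation}
The following lemma shows that the very first column step leaves a contribution of order one in this quotient, which lasts for about $1/\lambda_i$ column steps.

\begin{lemma}\label{lem:flip}
For problem \eqref{eq:model}, let $(i_q,n_q)$ be deterministic pairs of positive integers with $i_q\to\infty$ and $4n_q\lambda_{i_q}\le1$. Then, almost surely, $|\zeta_{n_q}(i_q)|\ge\lambda_1\sigma_{i_q}/2$ for infinitely many $q$.
\end{lemma}

\begin{proof}
Let $\varepsilon_j$ be the signs of $u_1$. Then
\[
\zeta_1=\sigma_1\varphi_1-\lambda_1\varepsilon_1\sum_j\sigma_j\varepsilon_j\varphi_j,\qquad \zeta_n=G_n\zeta_1,
\]
where $G_n=(I-u_nu_n^*)\cdots(I-u_2u_2^*)$ is independent of $u_1$. Fix $i\ge2$ and $n$ with $4n\lambda_i\le1$. The vectors $d_j=G_j\varphi_i-\varphi_i$ satisfy $d_1=0$ and
\[
d_j=(I-u_ju_j^*)d_{j-1}-\ip{u_j}{\varphi_i}u_j .
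\]
By orthogonality, $\|d_j\|^2\le\|d_{j-1}\|^2+\lambda_i$. Thus $\|d_n\|\le1/2$ and $\ip{G_n\varphi_i}{\varphi_i}\ge1/2$.

With all other random variables fixed, $\zeta_n(i)$ is therefore an affine function of $\varepsilon_i$ whose slope has modulus at least $\lambda_1\sigma_i/2$. At least one of the two values of $\varepsilon_i$ gives $|\zeta_n(i)|\ge\lambda_1\sigma_i/2$.

Let $B_q$ be this event for $(i_q,n_q)$, and let $\mathcal G_J$ be generated by $\varepsilon_1,\ldots,\varepsilon_J$ and $u_2,u_3,\ldots$. We have shown that $\Prob(B_q\mid\mathcal G_J)\ge1/2$ whenever $i_q>J\ge1$. The reverse Fatou lemma gives $\Prob(\limsup_qB_q\mid\mathcal G_J)\ge1/2$. As $J\to\infty$, the left side tends to the indicator of $\limsup_qB_q$ by L\'evy's zero--one law. Hence this event has probability one.
\end{proof}

The exact condition on the numbers of inner steps can now be established.

\begin{theorem}\label{thm:main}
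Consider Algorithm \ref{alg1} with rule {\rm(R)}, and let $\Gamma=\sum_i\lambda_iK(1/\lambda_i)$.
\begin{enumerate}
\item[\rm(i)] If $\Gamma<\infty$, then $x_k\to A^\dagger b$ almost surely and in mean square, for every kernel with these singular values and every $b$ in the domain of $A^\dagger$. Moreover, for all $k$,
\begin{equation}\label{eq:main}
\E\|x_k-x_*\|^2+\sum_{l=0}^{k-1}\E\|A(x_l-x_*)\|^2\le(1+2\Gamma)\|x_*\|^2 .
\end{equation}
\item[\rm(ii)] If $\Gamma=\infty$, then for the consistent problem \eqref{eq:model} with these singular values,
\[
\limsup_{k\to\infty}\|x_k-x_*\|\ge\lambda_1/2\quad\text{almost surely}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\psi$ is nonincreasing and $K'=1/\omega_k$ on $(N_{k-1},N_k)$, it holds that
\[
\sum_{k\ge1}\psi(N_k)\le\int_0^\infty\psi(\lfloor t\rfloor)K'(t)\,dt=\sum_i\int_0^\infty c_i(\lfloor t\rfloor)K'(t)\,dt .
\]
By \eqref{eq:occ}, the function $c_i(\lfloor t\rfloor)$ takes values in $[0,2\lambda_i]$ and has integral at most one. Since $K'$ is nonincreasing, the $i$th integral is largest when this function equals $2\lambda_i$ on $[0,1/(2\lambda_i)]$ and vanishes elsewhere. Therefore
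\[
\sum_{k\ge1}\psi(N_k)\le\sum_i2\lambda_iK\bigl(1/(2\lambda_i)\bigr)\le2\Gamma .
\]
The assertion follows from \eqref{eq:zeta} and Lemma \ref{lem:row}.

(ii) The rank is infinite because $\Gamma=\infty$. There are $\lfloor K(t)\rfloor$ indices $k\ge1$ with $N_k\le t$, and $K(t/4)\ge K(t)/4$ by concavity. Since $\Prob(s_k=i)=\lambda_i$, we obtain
\[
\sum_{k\ge1}\Prob(4N_k\lambda_{s_k}\le1)=\sum_i\lambda_i\bigl\lfloor K\bigl(1/(4\lambda_i)\bigr)\bigr\rfloor\ge\frac\Gamma4-1=\infty .
\]
These events are independent, so almost surely infinitely many of them occur, and $s_k\to\infty$ along the corresponding $k$. Condition on the rows, which are independent of the columns, and apply Lemma \ref{lem:flip} to these pairs $(s_k,N_k)$. By \eqref{eq:write}, $\|e_k\|\ge\lambda_1/2$ infinitely often.
\end{proof}

Under \eqref{eq:Gamma}, early stopping gives a regularization method. Indeed, perturb $b$ by any vector whose projection $\Delta$ onto $\overline{\mathcal R(A)}$ has norm at most $\delta$, and keep the same draws. The change of $x_k$ starts from zero and satisfies \eqref{eq:err} with $(Q_{N_k}-I)\Delta$ in place of $\zeta_{N_k}$. By \eqref{eq:one}, its mean square is at most $4k\delta^2$. It thus suffices to stop at $k=k(\delta)$ with $k\to\infty$ and $k\delta^2\to0$.

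Next, we show that a bounded number of inner steps also fails on ordinary problems. Suppose that, for some $w>0$,
\begin{equation}\label{eq:w}
\E\bigl[\ip{u}{b}^2|\ip{u}{\varphi_i}|^2\bigr]\ge w\lambda_i\qquad\text{for all }i .
\end{equation}
This holds whenever $\ip{u}{b}^2\ge w$ for almost all normalized columns $u$.

It also holds for every \emph{periodic convolution} with $x_*\ne0$. By this we mean $a(s,t)=g(s-t)$ on a torus or a finite cyclic group, with the uniform probability measure and $\|g\|=1$. In this case, we complexify and take for $\varphi_i$ and $\chi_i$ the Fourier modes, multiplied by suitable constants of modulus one. All rows and columns are unit vectors, and
\begin{equation}\label{eq:flat}
|\ip{A_{(t)}}{\varphi_i}|^2=|\ip{A^{(s)}}{\chi_i}|^2=\lambda_i\qquad\text{for all }s,t,i .
\end{equation}
Hence \eqref{eq:w} holds with $w=\E\ip ub^2=\|A^*b\|^2>0$.

\begin{theorem}\label{thm:fixed}
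Assume \eqref{eq:w} and use rule {\rm(R)}. If $2wN_k^2\ge\|x_*\|^2$, then
\begin{equation}\label{eq:low1}
\E\|x_k-x_*\|^2\ge\frac w8\,k^2\sum_{i:\,2N_k\lambda_i\le1}\lambda_i^2 .
\end{equation}
In particular, if $A$ has infinite rank and $\omega_k\le\omega$ for all $k$, then
\[
\limsup_{k\to\infty}\E\|x_k-x_*\|^2\ge\frac{w}{32\omega^2}.
\]
\end{theorem}

\begin{proof}
Let $m_k$ be the conditional expectation of $e_k$ given all the columns. By \eqref{eq:err}, $m_k=(I-M)m_{k-1}-A^*\zeta_{N_k}$, so
\begin{equation}\label{eq:mean}
\ip{m_k}{\chi_i}=-(1-\lambda_i)^k\ip{x_*}{\chi_i}-\sigma_i\sum_{l=1}^k(1-\lambda_i)^{k-l}\ip{\zeta_{N_l}}{\varphi_i}.
\end{equation}
Let $2N_k\lambda_i\le1$. Since $\zeta_1=\zeta_0-\ip{u_1}{b}u_1$, it follows from \eqref{eq:w} that
\begin{equation}\label{eq:var}
\Var\ip{\zeta_1}{\varphi_i}\ge w\lambda_i-|\ip{HAx_*}{\varphi_i}|^2\ge w\lambda_i-\lambda_i^3\|x_*\|^2\ge\frac{w\lambda_i}2 .
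\end{equation}
Moreover, $\E[\zeta_N\mid u_1]=(I-H)^{N-1}\zeta_1$. Conditioning \eqref{eq:mean} on $u_1$ gives
\[
\E|\ip{e_k}{\chi_i}|^2\ge\lambda_i\Bigl(\sum_{l=1}^k(1-\lambda_i)^{k-l+N_l-1}\Bigr)^2\Var\ip{\zeta_1}{\varphi_i}\ge\frac w8k^2\lambda_i^2 .
\]
Here we used $k-l+N_l\le N_k$ and $(1-\lambda_i)^{N_k}\ge1/2$. Summing over $i$ proves \eqref{eq:low1}. For the last assertion, take $k=\lfloor1/(2\omega\lambda_i)\rfloor$, keep only the $i$th term, and let $i\to\infty$.
\end{proof}

For convolutions, the remaining part $e_k-m_k$ of the error can be estimated from both sides. Put
\[
\rho_l=Am_{l-1}+\zeta_{N_l},\qquad \Lambda(t)=\sum_{i:\,2t\lambda_i\le1}\lambda_i ,
\]
and let $\psi_r$ be the function $\psi$ of Lemma \ref{lem:occ} for the rows.

\begin{lemma}\label{lem:V}
For a periodic convolution and rule {\rm(R)}, we have $\E\|e_k\|^2=\E\|m_k\|^2+V_k$, where
\begin{equation}\label{eq:Vup}
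0\le V_k\le\sum_{l=1}^k\psi_r(k-l)\,\E\|\rho_l\|^2 .
\end{equation}
If $w=\|A^*b\|^2>0$ and $2wN_k^2\ge\|x_*\|^2$, then also
\begin{equation}\label{eq:low2}
V_k\ge\frac w{72}\,k\,\Lambda(N_k)\Bigl(\Lambda(k)-\frac1{2k}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The identity holds with $V_k=\E\|e_k-m_k\|^2$. Subtracting $m_k=m_{k-1}-A^*\rho_k$ from \eqref{eq:err} and iterating gives
\[
e_k-m_k=\sum_{l=1}^kR_{l,k}\xi_l,\qquad \xi_l=A^*\rho_l-\rho_l(s_l)A^{(s_l)} .
\]
Given the columns, $\xi_l$ has mean zero and depends only on $s_l$, while $R_{l,k}$ and all later terms are independent of $s_l$. Hence $V_k=\sum_l\E\|R_{l,k}\xi_l\|^2$.

By translation invariance, $\E\|R_{l,k}A^{(s)}\|^2$ does not depend on $s$, so it equals its average $\psi_r(k-l)$. Centering does not increase a second moment, and \eqref{eq:Vup} follows.

For the lower bound, \eqref{eq:flat} gives $\E_{s_l}|\ip{\xi_l}{\chi_i}|^2=\lambda_i(\|\rho_l\|^2-|\ip{\rho_l}{\varphi_i}|^2)$. By Jensen's inequality, keeping only the indices with $2k\lambda_i\le1$,
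\begin{equation}\label{eq:jensen}
\E\|R_{l,k}\xi_l\|^2\ge\E\|(I-M)^{k-l}\xi_l\|^2\ge\frac14\Bigl(\Lambda(k)-\frac1{2k}\Bigr)\E\|\rho_l\|^2 .
\end{equation}
The recursion for $m_l$ also gives $\zeta_{N_l}-\zeta_0=\rho_l+H\sum_{j<l}\rho_j$. Fix $i$ with $2N_k\lambda_i\le1$. On the $i$th coefficients, the right side is a linear map of $\mathbb C^k$ with norm at most $1+k\lambda_i\le3/2$. By conditioning on $u_1$ and using \eqref{eq:var}, $\Var\ip{\zeta_{N_l}}{\varphi_i}\ge w\lambda_i/8$ for $1\le l\le k$. Therefore
\[
\sum_{l=1}^k\E|\ip{\rho_l}{\varphi_i}|^2\ge\frac49\cdot\frac{kw\lambda_i}8 .
\]
Summing over these $i$ and inserting the result into \eqref{eq:jensen} proves \eqref{eq:low2}, which is trivial if its last factor is negative.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $A$ be a periodic convolution with $\lambda_i\asymp i^{-p}$, $p>1$. Let $x_*\ne0$ and $\omega_k\asymp k^\gamma$, $\gamma\ge0$. Then Algorithm \ref{alg1} with rule {\rm(R)} converges to $x_*$ in mean square if and only if
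\begin{equation}\label{eq:gamma}
\gamma>\max\Bigl\{\frac1{2p-1},\ \frac{2-p}{p-1}\Bigr\}.
\end{equation}
For $\gamma=0$ and all large $k$, one has $\E\|x_k-x_*\|^2\gtrsim k^{1/p}$.
\end{theorem}

\begin{proof}
Put $\alpha=1+\gamma$ and $\beta=1-1/p$. Then $N_k\asymp k^\alpha$ and, for $t\ge1$,
\[
\Lambda(t)\asymp t^{-\beta},\qquad \sum_{2t\lambda_i\le1}\lambda_i^2\asymp t^{-1-\beta}.
\]
For large $k$, \eqref{eq:low1} and \eqref{eq:low2} give
\[
\E\|e_k\|^2\gtrsim k^{2-\alpha(1+\beta)}+k^{1-\beta-\alpha\beta}.
\]
The first exponent is negative exactly when $\gamma>1/(2p-1)$, and it equals $1/p$ for $\gamma=0$. The second is negative exactly when $\gamma>(2-p)/(p-1)$. This proves the necessity and the last assertion.

Now assume \eqref{eq:gamma}. We first treat $m_k$. Write $\zeta_N=(I-H)\zeta_{N-1}+\eta_N$, where the $\eta_N=(H-u_Nu_N^*)\zeta_{N-1}$ are martingale differences. By \eqref{eq:flat},
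\[
\sum_{N\ge1}\E|\ip{\eta_N}{\varphi_i}|^2\le\lambda_i\sum_{N\ge1}\E\ip{u_N}{\zeta_{N-1}}^2\le\lambda_i\|\zeta_0\|^2 .
\]
Since $\omega_l$ is nondecreasing, $N_{l+j}-N_l\ge N_j$. The coefficient of $\ip{\eta_N}{\varphi_i}$ in \eqref{eq:mean} therefore has modulus at most
\[
\sigma_i\sum_{l:\,N_l\ge N}(1-\lambda_i)^{N_l-N}\le\sigma_i\sum_{j\ge0}(1-\lambda_i)^{N_j}\lesssim\sigma_i\lambda_i^{-1/\alpha}.
\]
The expectation of \eqref{eq:mean} has modulus at most $|\ip{x_*}{\chi_i}|$. Thus, uniformly in $k$,
\[
\E|\ip{m_k}{\chi_i}|^2\lesssim|\ip{x_*}{\chi_i}|^2+i^{-2p\gamma/(1+\gamma)},
\]
and the right side is summable because $\gamma>1/(2p-1)$. For each fixed $i$, the left side tends to zero by \eqref{eq:mean} and $\E\|\zeta_N\|^2\to0$. Dominated convergence gives $\E\|m_k\|^2\to0$.

It remains to treat $V_k$. By \eqref{eq:psi}, both $\psi(N)$ and $\psi_r(N)$ are $O((N+1)^{-\beta})$. With $\theta=\min\{\alpha\beta,1\}$, we have $\E\|\zeta_{N_j}\|^2\lesssim j^{-\theta}$. Since $\|A(I-M)^{l-1}\|\le l^{-1/2}$ and $\|H(I-H)^{j}\|\le1/(j+1)$, the recursion for $m_l$ yields
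\[
(\E\|\rho_l\|^2)^{1/2}\lesssim l^{-\theta/2}+\sum_{j=1}^{l-1}\frac{j^{-\theta/2}}{l-j}\lesssim l^{-\theta/2}\ln(l+1).
\]
Hence $V_k\lesssim k^{1-\beta-\theta}\ln^3(k+1)$ by \eqref{eq:Vup}. This tends to zero, because \eqref{eq:gamma} implies $\beta+\theta>1$.
\end{proof}

Finally, we turn to the maximum residual strategy. Random selection rarely visits the rows on which the column iteration has not yet converged, whereas rule (M) selects them as soon as the other residuals are small. The growth condition below allows constant, polynomial, exponential and doubly exponential $\omega_k$.

\begin{theorem}\label{thm:greedy}
Suppose that $\ln N_{k+1}=O(\ln N_k)$. Then the singular values in \eqref{eq:model} can be chosen so that Algorithm \ref{alg1} with rule {\rm(M)} satisfies
\[
\limsup_{k\to\infty}\|x_k-x_*\|\ge1/8\quad\text{almost surely}.
\]
If $\omega_k\to\infty$, they can also be chosen with $\Gamma<\infty$, so that rule {\rm(R)} converges on the same problem.
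\end{theorem}

\begin{proof}
Set $\lambda_2=1/16$ and $k_2=1$. For $q\ge3$, choose $k_q>k_{q-1}$ so large that $\lambda_q:=N_{k_q+q}^{-4}$ satisfies
\[
\lambda_q\le\lambda_{q-1}^4,\qquad \exp(-\lambda_{q-1}N_{k_q})\le\lambda_q^2 .
\]
This is possible because $\ln N_{k+q}=O(\ln N_k)$ for fixed $q$. If $\omega_k\to\infty$, then $K(t)/t\to0$, and we also require $\lambda_qK(1/\lambda_q)\le2^{-q}$. Put $\lambda_1=1-\sum_{q\ge2}\lambda_q\ge1/2$.

We first show that $\zeta_N$ hardly moves between the outer iterations $k_q$ and $k_q+q$. Let
\[
\ell_N=\E\|\zeta_{N+1}-\zeta_N\|^2=\sum_i\lambda_i\E\zeta_N(i)^2,\qquad W_N=\sum_{i<q}\E\zeta_N(i)^2 .
\]
For problem \eqref{eq:model}, we have $\E\zeta_{N+1}(i)^2=(1-2\lambda_i)\E\zeta_N(i)^2+\lambda_i\ell_N$. By \eqref{eq:zeta}, the indices $i\ge q$ contribute at most $4\lambda_q^2$ to $\ell_N$. Summing over $i<q$ gives
\[
W_{N+1}\le(1-\lambda_{q-1})W_N+4\lambda_q^2 .
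\]
For $N\ge N_{k_q}$, it follows that $W_N\le\lambda_q^2+4\lambda_q^2/\lambda_{q-1}\le5\lambda_q^{7/4}$ and $\ell_N\le9\lambda_q^{7/4}$. Let $D_q$ be the sum of $\|\zeta_{N+1}-\zeta_N\|$ over $N_{k_q}\le N<N_{k_q+q}$. Then
\[
\E D_q\le\lambda_q^{-1/4}\cdot3\lambda_q^{7/8}=3\sigma_q\lambda_q^{1/8}.
\]
By Markov's inequality and the Borel--Cantelli lemma, $D_q<\lambda_1\sigma_q/8$ for all large $q$, almost surely. Combining this with Lemma \ref{lem:flip}, there are almost surely infinitely many $q$ with
\[
D_q<\lambda_1\sigma_q/8\qquad\text{and}\qquad|\zeta_{N_{k_q}}(q)|\ge\lambda_1\sigma_q/2 .
\]

Fix such a $q$, and suppose that $\|e_k\|<\lambda_1/4$ for $k_q\le k\le k_q+q$. In each of the iterations $k=k_q+1,\ldots,k_q+q$, we then have
\[
|\zeta_{N_k}(q)|>3\lambda_1\sigma_q/8,\qquad |r_k(s_k)|\ge|r_k(q)|>\lambda_1\sigma_q/8 .
\]
The step length $|r_k(s_k)|/\sigma_{s_k}$ is less than $\lambda_1/2$. Hence $\sigma_{s_k}>\sigma_q/4$, which forces $s_k\le q$. The choice $s_k=q$ is excluded by \eqref{eq:write}. So some row $i<q$ is selected twice in these $q$ iterations. By \eqref{eq:write}, its residual at the second selection is at most $D_q$ in modulus, which is a contradiction. Therefore $\|e_k\|\ge\lambda_1/4\ge1/8$ infinitely often.
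\end{proof}

Note that the plain maximum residual method, without the auxiliary vector, solves \eqref{eq:model} in one step. The failure is caused entirely by the extension.

\section{The anchored multi-step extended Kaczmarz method}\label{sec3}
Condition \eqref{eq:Gamma} requires knowledge of the singular values. In this section, this requirement is removed by replacing line \ref{line:col} of Algorithm \ref{alg1} with
\begin{equation}\label{eq:anchor}
z_N=(I-u_Nu_N^*)\Bigl(z_{N-1}+\frac{b-z_{N-1}}N\Bigr).
\end{equation}
We call the result the \emph{anchored} method. Each inner step still uses one column, and \eqref{eq:err} remains valid. The positive integers $\omega_k$ are now arbitrary.

This relaxation and its $O(1/N)$ rate are due to Griebel and Oswald \cite{GO}, in the setting of stochastic subspace correction. A proof of the form needed here is included.

\begin{lemma}[cf.\ \cite{GO}]\label{lem:GO}
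For \eqref{eq:anchor}, $\E\|\zeta_N\|^2\le\|x_*\|^2/N$, and $\|\zeta_N\|=O(N^{-3/8})$ almost surely.
\end{lemma}

\begin{proof}
The vectors $Y_N=N\zeta_N$ satisfy $Y_0=0$ and
\begin{equation}\label{eq:Y}
Y_N=(I-u_Nu_N^*)(Y_{N-1}+Ax_*).
\end{equation}
Let $g_N=x_*(t)/\|A_{(t)}\|$, where $t$ is the index of the $N$th column. Then $\E[g_Nu_N]=Ax_*$ and $\E g_N^2\le\|x_*\|^2$. The projection subtracts the best multiple of $u_N$, so $\|Y_N\|\le\|Y_{N-1}+Ax_*-g_Nu_N\|$. Consequently,
\[
\E\bigl[\|Y_N\|^2\mid u_1,\ldots,u_{N-1}\bigr]\le\|Y_{N-1}\|^2+\|x_*\|^2 ,
\]
which gives the first assertion. It also shows that $N^{-5/4}\|Y_N\|^2+\|x_*\|^2\sum_{j>N}j^{-5/4}$ is a nonnegative supermartingale. This sequence is almost surely bounded, which gives the second assertion.
\end{proof}

Even after this change, unboundedly many inner steps are needed under rule (R). However, a single choice such as $\omega_k=\lceil\ln^2(k+1)\rceil$ now serves all problems.

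\begin{theorem}\label{thm:anchor}
The anchored method with rule {\rm(R)} converges to $A^\dagger b$ in mean square for every kernel and every $b$ in the domain of $A^\dagger$ if and only if
\[
\sum_{k\ge1}\frac1{N_k}<\infty .
\]
In this case it also converges almost surely. For any choice of the $\omega_k$, the average $\bar x_k$ of $x_0,\ldots,x_{k-1}$ satisfies
\begin{equation}\label{eq:rate}
\E\|A(\bar x_k-x_*)\|^2\le\Bigl(1+\sum_{l=1}^k\frac1{N_l}\Bigr)\frac{\|A\|_F^2\|x_*\|^2}{k}.
\end{equation}
\end{theorem}

\begin{proof}
The sufficiency and \eqref{eq:rate} follow from Lemmas \ref{lem:row} and \ref{lem:GO} and convexity.

For the necessity, consider \eqref{eq:model} with $\lambda_1=1/2$. By \eqref{eq:Y} and induction, $\E Y_N(1)\ge0$. Hence
\[
\E\ip{u_N}{Y_{N-1}+Ax_*}^2\ge\lambda_1\bigl(\E Y_{N-1}(1)+\sigma_1\bigr)^2\ge\tfrac14 .
\]
For $i\ge2$, it follows that $\E Y_N(i)^2\ge(1-2\lambda_i)\E Y_{N-1}(i)^2+\lambda_i/4$. Thus $\E\zeta_N(i)^2\ge\lambda_i/(8N)$ whenever $4N\lambda_i\le1$.

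The last selection of row $i$ up to iteration $k$ occurs at iteration $l$ with probability $\lambda_i(1-\lambda_i)^{k-l}$, independently of the columns. By \eqref{eq:write},
\[
\E\|e_k\|^2\ge\frac3{32}\Bigl(\sum_{i:\,4N_k\lambda_i\le1}\lambda_i\Bigr)\sum_{l=1}^k\frac1{N_l}.
\]
If $\sum_l1/N_l=\infty$, choose $k_q$ with $\sum_{l\le k_q}1/N_l\ge4^q$ for each $q\ge1$. Divide the mass $2^{-q-1}$ among finitely many values $\lambda_i\le1/(4N_{k_q})$. Then $\sum_i\lambda_i=1$ and $\E\|e_{k_q}\|^2\to\infty$.
\end{proof}

For a given $k$, the choice $\omega_1=k$ and $\omega_l=1$ for $l>1$ makes \eqref{eq:rate} at most $2\|A\|_F^2\|x_*\|^2/k$, using fewer than $3k$ row and column steps. This bound involves neither the dimensions, nor the condition number, nor $\|b_\perp\|$. Its order is optimal for methods whose output is a combination of $k$ rows. Indeed, for $A=I_{2k}$ and $x_*=(1,\ldots,1)^T$, every such $x$ has $\|A(x-x_*)\|^2\ge\|A\|_F^2\|x_*\|^2/(4k)$.

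The maximum residual strategy can be repaired by skipping steps with small residuals, in the spirit of the loping iteration of \cite{HLS}. The Cauchy argument in the proof adapts that of Jones \cite{J}.

\begin{theorem}\label{thm:skip}
Fix $\tau>0$. In the anchored method with rule {\rm(M)}, set $x_k=x_{k-1}$ whenever $\|r_k\|_\infty\le\tau N_k^{-1/3}$. Then $x_k\to A^\dagger b$ almost surely, for any positive integers $\omega_k$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:GO}, almost surely $4\|\zeta_{N_k}\|_\infty\le\tau N_k^{-1/3}$ for all large $k$. We consider only such $k$, and put $h_k=\|x_k-x_{k-1}\|$. In an executed step,
\[
|\zeta_{N_k}(s_k)|\le\tfrac14\|r_k\|_\infty,\qquad
\tfrac34\|r_k\|_\infty\le|(Ae_{k-1})(s_k)|\le\|Ae_{k-1}\|_\infty\le\tfrac54\|r_k\|_\infty .
\]
Then \eqref{eq:err} gives $\|e_k\|^2\le\|e_{k-1}\|^2-h_k^2/2$. So $\|e_k\|$ converges and $\sum_kh_k^2<\infty$. The rows have norm at most one, and hence $\|r_k\|_\infty\le\max\{h_k,\tau N_k^{-1/3}\}$. It follows that $\|Ae_k\|_\infty\to0$.

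Let $j<l$ be large. If no step in $(j,l]$ is executed, then $e_l=e_j$. Otherwise, let $q$ be an executed step in this range with the smallest $\|r_q\|_\infty$. Every executed step $k\in(j,l]$ satisfies
\[
|\ip{e_k-e_{k-1}}{e_{q-1}}|\le\frac{\|r_k\|_\infty\|Ae_{q-1}\|_\infty}{\|A^{(s_k)}\|^2}\le\frac54h_k^2 .
\]
Thus, for $n=j$ and $n=l$,
\[
\|e_n-e_{q-1}\|^2\le\bigl|\|e_n\|^2-\|e_{q-1}\|^2\bigr|+\frac52\sum_{k>j}h_k^2 .
\]
The right side tends to zero as $j\to\infty$, so $\{e_k\}$ is a Cauchy sequence. Its limit lies in both $\mathcal N(A)$ and $\mathcal N(A)^\perp$, and is therefore zero.
\end{proof}

\section{Examples}\label{sec4}
In this section, the results for Algorithm \ref{alg1} with rule (R) are evaluated analytically on three classes of problems.

\begin{example}
Let $A$ be a matrix and let $\omega_k=\omega$. Whatever the condition number, \eqref{eq:main} gives
\[
\sup_k\E\|x_k-x_*\|^2\le\Bigl(1+\frac{2\operatorname{rank}(A)}\omega\Bigr)\|x_*\|^2 .
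\]
This transient growth is attained up to a constant. Take $x_*=(1,\ldots,1)^T\in\mathbb R^n$, the circulant matrix $A=I+(\sqrt{n-1}-1)x_*x_*^T/n$, and $b=Ax_*$. Then $\lambda_1=1/2$, the other $\lambda_i$ equal $1/(2n-2)$, and $w=\|x_*\|^2/4$ after normalization. If $k=\lfloor(n-1)/\omega\rfloor\ge2$, then $\Lambda(k)=\Lambda(N_k)=1/2$, and \eqref{eq:low2} gives
\[
\E\|x_k-x_*\|^2\ge\frac{1}{2304}\Bigl\lfloor\frac{n-1}\omega\Bigr\rfloor\|x_*\|^2 .
\]
Hence a fixed $\omega$ keeps the relative mean square error bounded by an absolute constant on all matrices of a given rank exactly when $\omega$ is at least proportional to that rank.
\end{example}

\begin{example}
Let $A$ have infinite rank and a kernel with $0<c\le a(s,t)\le C$ on $[0,1]^2$, for instance the Gaussian blur $a(s,t)=e^{-(s-t)^2}$. Let $b$ be the exact image of a nonzero nonnegative function. Every normalized column satisfies $\ip ub\ge(c/C)\int_0^1b(s)\,ds>0$, so \eqref{eq:w} holds. By Theorem \ref{thm:fixed}, neither the REK method nor any version with a fixed $\omega$ converges in mean square. The plain randomized Kaczmarz method does converge on this problem, by Lemma \ref{lem:row} with $\zeta_{N_k}=0$.
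\end{example}

\begin{example}
If $\lambda_i\asymp c^i$ with $0<c<1$ and $\omega_k\asymp\ln^\gamma(k+1)$, then $\Gamma<\infty$ exactly when $\gamma>1$. If $\lambda_i\asymp i^{-p}$ and $\omega_k\asymp k^\gamma$, then $\Gamma<\infty$ exactly when $\gamma>1/(p-1)$.

Differentiation of a periodic function is the deconvolution problem with $g(t)=1/2-t$ on $[0,1)$, for which $p=2$. By Theorem \ref{thm:conv}, the mean square error of the REK method grows at least like $\sqrt k$ for every nonzero solution, however smooth. With $\omega_k\asymp k^\gamma$, the method converges in mean square if and only if $\gamma>1/3$.
\end{example}

\section{Conclusions}\label{sec5}
In this paper, the inner steps required by the randomized extended Kaczmarz method on ill-posed problems are characterized by the condition $\sum_i\lambda_iK(1/\lambda_i)<\infty$. A fixed number of inner steps fails on standard deconvolution problems, and the maximum residual strategy can fail even when the condition holds. With anchored column steps, the condition is replaced by $\sum_k1/N_k<\infty$, and a residual threshold restores the convergence of the greedy method.

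The necessity in Theorem \ref{thm:main} concerns the class of all kernels with given singular values. An individual operator may need fewer inner steps, as Theorem \ref{thm:conv} shows for mean square convergence. An exact criterion for the unmodified maximum residual strategy remains open.

\end{document}
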